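# A Global Discretization-Optimization Method without Multiplier Bounds for Elliptic Relaxed Control Problems with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper treats relaxed optimal control of a monotone semilinear elliptic equation with bounded measurable coefficients on a Lipschitz polyhedron in $\mathbb R^d$, $d\ge2$. The cost and finitely many integral constraints may be nonconvex and may depend on the state gradient, with at most quadratic growth. Chryssoverghi, Coletsos, Geiser and Kokkinis proved that their penalized conditional descent method has admissible and extremal accumulation points, provided that its multipliers stay bounded. We add a global search step and show that, for a feasible problem, this proviso can then be dropped. If the penalties grow slowly enough relative to the discretization and search errors, all accumulation points are globally optimal. On a shape-regular mesh with $N$ elements, a search of accuracy $\varepsilon$ needs polynomial memory and $N^3\,2^{O(\varepsilon^{-(d-1)/2})}$ operations, counting an element integral or an elementwise minimization of the Hamiltonian as one operation. Under the Gap Exponential Time Hypothesis, the order $\varepsilon^{-(d-1)/2}$ cannot be lowered in this class, even if only an approximately admissible control is sought.

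**Keywords.** Relaxed controls, semilinear elliptic equations, state constraints, finite elements, conditional descent, global optimization, complexity.

## 1 Introduction

The problem studied here is the minimization of an integral functional over Young measure controls, subject to a semilinear elliptic equation and to integral equality and inequality constraints. All functionals may depend on the state gradient, and none need be convex. For this problem, Chryssoverghi, Coletsos, Geiser and Kokkinis [7] proposed a penalized conditional descent method on fixed or progressively refined meshes. Their main result, Theorem 4.1 in [7], states that the limit of a subsequence of iterates is admissible and extremal if the corresponding multipliers are bounded. It also states that they are bounded if the limit is admissible and there are no admissible abnormal extremals. Both statements assume something about the outcome of the computation, and for that method such an assumption cannot be avoided (Example 1 below).

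We add one step to the method, a global search, and keep the assumptions of [7] on the data, with $d\ge2$. We prove that, if the problem is feasible, every accumulation point is admissible and extremal, with no bound on the multipliers and no constraint qualification. Under a growth restriction on the penalties, every accumulation point is globally optimal (Theorem 5.1).

The main work concerns the cost of the search. We show that the whole set of attainable values of the discrete cost and constraints can be approximated within $\varepsilon$, in polynomial memory, with $N^3\,2^{O(\varepsilon^{-(d-1)/2})}$ operations of the kind already used in [7] (Theorem 4.1). The exponent contains no logarithm and depends on the mesh only through its shape regularity. No smoothness in $x$ is needed. Finally, under the Gap Exponential Time Hypothesis (Gap-ETH), every deterministic method that guarantees admissibility within $\varepsilon$ needs an exponent of this order (Theorem 6.1). These are worst-case results, and we make no claim of practical efficiency.

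For relaxed controls see [21], and for the coupling of penalty and mesh parameters when exact discrete minimizers are given, see [20]. On global optimization, the closest works known to us are the complete search with run-time bounds in Hilbert space of [13], the moment relaxations for polynomial integral functionals of [11], the McCormick relaxations of [16], [19], and the sufficient condition for global optimality of [1]. To our knowledge, none of them gives matching upper and lower complexity bounds. The general method of [6] for polynomial problems is exponential in the treewidth, which is of order $\varepsilon^{-(d-1)}$ on a uniform mesh of size $\varepsilon$. Our exponent is the square root of this. We borrow shifted dissections from [3], the idea of varying the precision to remove logarithms from [15], low-rank approximation through Caccioppoli inequalities from [4], [2], and the wiring of formulas in a grid from [5].

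## 2 The continuous relaxed problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedron. After a change of coordinates, $\bar\Omega\subset(0,1/2)^d$ and $\operatorname{diam}\Omega\le1/2$. Functions in $V:=H_0^1(\Omega)$ are extended by zero. We write $|\cdot|$ for the Euclidean norm, $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $\|\cdot\|_D$ for the norm of $L^2(D)$.

Let $U$ be a compact subset of a Euclidean space. The set $R$ of *relaxed controls* consists of the weakly measurable maps from $\Omega$ to the probability measures on $U$. It is convex, and compact and metrizable in the weak star topology [21]. We write $\phi(x,r):=\int_U\phi(x,u)\,r(x)(du)$ and often omit $x$. The state $y=y_r\in V$ solves

(2.1) $\quad a(y,v)+(f(y,r),v)=0\quad\forall v\in V,\qquad a(y,v):=\sum_{i,j}\int_\Omega a_{ij}\,\partial_iy\,\partial_jv\,dx.$

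Define vectors $J,G\in\mathbb R^{q+1}$ by

(2.2) $\quad J_m(v,r):=\int_\Omega g_m(x,v,\nabla v,r)\,dx,\qquad G_m(r):=J_m(y_r,r),\qquad m=0,\dots,q.$

Fix $p\le q$. For $\gamma\in\mathbb R^{q+1}$, let $\gamma^+\in\mathbb R^q$ have the components $\gamma_m$ for $1\le m\le p$ and $\max(0,\gamma_m)$ for $p<m\le q$. A control is *admissible* if $G(r)^+=0$. Problem $P$ consists in minimizing $G_0$ over the admissible controls, and its value is denoted by $c_R$.

**Assumptions 2.1** The matrix $(a_{ij})$ is bounded, measurable and uniformly elliptic. It need not be symmetric.

**Assumptions 2.2** The functions $f(x,y,u)$, $g_m(x,y,y',u)$ and the derivatives $f_y,g_{my},g_{my'}$ are measurable in $x$ and continuous in the other variables, and

(2.3) $\quad |f|\le c,\qquad 0\le f_y\le c,$

(2.4) $\quad |g_m|\le c(1+|y'|^2),\quad |g_{my}|\le c(1+|y'|^{2(\rho-1)/\rho}),\quad |g_{my'}|\le c(1+|y'|),$

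where $2\le\rho<\infty$, and $\rho<2d/(d-2)$ if $d\ge3$.

**Remark.** Assumptions 3.1 in [7] also allow powers of $|y|$ in these bounds. That case reduces to ours. By Theorem 2.1 in [7], all states take values in one bounded interval. Replace $y$ in $f,g_m$ by a bounded nondecreasing $C^1$ function of $y$, with bounded derivative, that equals $y$ near this interval. Then (2.3) and (2.4) hold, and Problem $P$ and its extremals are unchanged. We discretize the data so modified. On a fixed mesh, a sufficiently large interval also leaves the discrete problem unchanged.

Assumptions 2.1-2 hold throughout the paper. We shall use the following known facts.

**Proposition 2.1** ([7], Theorems 2.1-3 and Lemma 2.1) The state $y_r$ exists and is unique. The map $G$ is continuous on $R$ and has directional derivatives $DG_m(r,\bar r-r)$. If an admissible control exists, then so does an optimal one. Every optimal $r$ is *extremal*: there are multipliers $\lambda_m$ with $\sum_{m=0}^q|\lambda_m|=1$ and $\lambda_0\ge0$ such that

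(2.5) $\quad\sum_{m=0}^q\lambda_mDG_m(r,\bar r-r)\ge0\quad\forall\bar r\in R,$

(2.6) $\quad\lambda_m\ge0,\quad\lambda_mG_m(r)=0,\qquad m=p+1,\dots,q.$

An extremal is called *abnormal* if one can take $\lambda_0=0$.

## 3 Discretization and consistency

For each $n$, take a conforming partition of $\bar\Omega$ into closed simplices $E$, with barycenters $x_E$ and diameters $h_E\le h^n\to0$. Each $E$ is assumed to contain a ball of radius $\kappa h_E$, with $\kappa>0$ fixed. Let $V^n\subset V$ consist of the continuous elementwise affine functions, and $R^n\subset R$ of the elementwise constant controls. The discrete state $y_r^n\in V^n$ solves (2.1) for all $v\in V^n$, and $G^n(r):=J(y_r^n,r)$.

Unless stated otherwise, $C$ denotes constants that depend only on $d,q,\kappa$ and the constants in Assumptions 2.1-2. By (2.3), all states satisfy $\|\nabla y\|\le C$. Hence $|G|,|G^n|\le C$.

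**Proposition 3.1** ([7], Theorems 3.1-2, Lemmas 3.1-2 and Proposition 3.2) The discrete state exists and is unique. The maps $G^n$ and $(r,\bar r)\mapsto DG^n(r,\bar r-r)$ are continuous on the compact sets $R^n$ and $R^n\times R^n$. Every $r\in R$ is a limit of controls $r^n\in R^n$. If $r^n\to r$ and $\bar r^n\to\bar r$, with $r^n,\bar r^n\in R^n$, then
$$G^n(r^n)\to G(r),\qquad DG^n(r^n,\bar r^n-r^n)\to DG(r,\bar r-r).$$

**Lemma 3.1** If $v,e\in V$, $\|\nabla v\|,\|\nabla e\|\le C$ and $r\in R$, then

(3.1) $\quad|J(v+e,r)-J(v,r)|\le C\Big(\|e\|_{L^\rho}+\int_\Omega(1+|\nabla v|)|\nabla e|\,dx+\|\nabla e\|^2\Big)\le C\|\nabla e\|.$

**Proof.** Integrate the derivative of $g_m$ along the segment from $v$ to $v+e$ and use (2.4). The term with $g_{my}$ is bounded by Hölder's inequality with exponents $\rho/(\rho-1)$ and $\rho$. The second inequality follows from $V\subset L^\rho$. ∎

We measure the discretization error by

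(3.2) $\quad\theta^n:=\max\Big\{\sup_{r\in R^n}|G^n(r)-G(r)|,\ \ \sup_{r\in R}\min_{r'\in R^n}|G^n(r')-G(r)|\Big\}.$

**Lemma 3.2** (i) We have $\theta^n\to0$.

(ii) Suppose that $\Omega$ is convex and the $a_{ij}$ are Lipschitz. Suppose also that, in the interior of each element, $f$ and $g_m$ are Lipschitz in $x$ with constants $c$ and $c(1+|y'|^2)$. Then $\theta^n\le Ch^n$, where $C$ depends also on $\Omega$ and $(a_{ij})$.

**Proof.** (i) Take controls that nearly attain either supremum, and pass to a subsequence converging to some $r$. For the first supremum, both terms tend to $G(r)$. For the second, use as $r'$ discrete controls converging to $r$.

(ii) Write $h=h^n$ and $y=y_r$. Elliptic regularity in convex domains ([12], Chapter 3) gives $\|y\|_{H^2}\le C$. The state operator is strongly monotone and Lipschitz, so Céa's lemma gives $\|\nabla(y-y^n_r)\|\le Ch$. By (3.1), the first supremum is at most $Ch$.

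Let $r'$ be the elementwise mean of $r\in R$. For an integrand $\phi(x,u)$,
$$\Big|\int_E\phi(x,r'-r)\,dx\Big|\le\frac1{|E|}\int_E\int_E\max_u|\phi(x,u)-\phi(x',u)|\,dx\,dx'.$$
Take $\phi=f(x,y(x),u)v(x)$. Poincaré's inequality on the elements gives $|(f(y,r'-r),v)|\le Ch\|\nabla v\|$, and so $\|\nabla(y_{r'}-y)\|\le Ch$ by monotonicity. Take next $\phi=g_m(x,y(x),\nabla y(x),u)$. By (2.4) and Poincaré's inequality, for $y$ in $L^\rho$ and for $\nabla y$ in $L^2$, we get $|J(y,r')-J(y,r)|\le Ch$. Thus $|G(r')-G(r)|\le Ch$, which together with the first bound proves the claim. ∎

## 4 A discrete global search method

In this section the mesh is fixed and has $N$ elements. The aim is to approximate the set $G^n(R^n)\subset\mathbb R^{q+1}$. We count each of the following as one *operation*:

- an elementary operation on real numbers, including a square root;
- the evaluation of $\int_Ea_{ij}\,dx$, $\int_Ezf(v,u)\,dx$ or $\int_Eg_m(v,\nabla v,u)\,dx$, for affine $v,z$ and $u\in U$;
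- the minimization over $u\in U$ of the element Hamiltonian

(4.1) $\quad\int_E\Big[-zf(v,u)+\sum_m\lambda_mg_m(v,\nabla v,u)\Big]dx.$

The method of [7] performs such integrations and minimizations in every iteration.

Fix an integer $K\ge1$, set $\eta:=4^{-K}$, and choose a *shift* $\sigma\in8^{-K}\mathbb Z\cap[0,1/2)$. Repeated bisection of $Q^0:=[-\sigma,1-\sigma)^d\supset\bar\Omega$ gives a tree of half-open cubes. A cube $Q$ of *level* $j$ has side $s_Q=2^{-j}$. We denote by $2Q$ and $3Q$ the closed concentric cubes of sides $2s_Q$ and $3s_Q$, and set
$$[Q]:=\bigcup\{E:x_E\in Q,\ h_E\le s_Q/2\}\subset2Q,\qquad\langle Q\rangle:=\bigcup\{E:x_E\in Q,\ h_E\le s_Q\}\subset3Q.$$
Let $\mu_Q:=(\operatorname{meas}\langle Q\rangle)^{1/2}$. The sets $\langle Q\rangle$ of one level do not overlap, so $\sum\mu_Q^2\le1$ on each level.

Let $V_Q$ consist of the functions in $V^n$ that vanish outside $3Q$. For $F\in L^2(\Omega)$, define $S_QF\in V_Q$ by $a(S_QF,w)=(F,w)$ for all $w\in V_Q$. Then $S:=S_{Q^0}$ is the solution operator in $V^n$. For $Q$ of level $j\ge1$ with parent $Q'$, set

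(4.2) $\quad\hat Q:=3Q',\qquad B_QF:=S_{Q'}(1_{\langle Q\rangle}F)-S_Q(1_{[Q]}F).$

Each point lies in at most $C$ of the cubes $\hat Q$ of a given level.

**Lemma 4.1** We have $S=\sum_QB_Q$, with finitely many nonzero terms. The function $B_QF$ vanishes outside $\hat Q$, and $\|\nabla B_QF\|\le Cs_Q\|F\|_{\langle Q\rangle}$.

**Proof.** Let $T_jF$ be the sum of $S_Q(1_{[Q]}F)$ over level $j$. The set $[Q']$ is the union of the sets $\langle Q\rangle$ over the children of $Q'$. Hence the sum of the $B_Q$ of level $j$ is $T_{j-1}-T_j$. Moreover $T_0=S$, and $T_j=0$ for large $j$. The other statements follow from $3Q\subset3Q'$, coercivity, and Friedrichs' inequality on $\hat Q$. ∎

The next lemma adapts an argument of [4], [2]. The estimate for the interpolated cutoff is of the type introduced in [8].

**Lemma 4.2** For each $Q$ of level $j\ge1$ and each integer $k\ge1$, there is a space $X_{Q,k}$ of elementwise affine functions on $\langle Q\rangle$, of dimension at most $Ck^d$, such that

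(4.3) $\quad\|\nabla B_QF\|\le C2^{-k}s_Q\|F\|_{\langle Q\rangle}\quad\text{whenever }F\perp X_{Q,k}.$

**Proof.** Put $t:=s_Q/(2k)$. Call an element *large* if it meets $3Q$ and $h_E>t/2$. A large element contains a similar simplex of diameter $t/2$ that meets $3Q$. By comparing volumes, there are at most $Ck^d$ large elements.

Divide $3Q$ into small cubes of side $t/\ell$, where the integer $\ell$ is fixed below. Define
$$\mathcal H:=\{z\in V_{Q'}:a(w,z)=0\ \ \forall w\in V_Q\}.$$
Let $\mathcal H_0$ consist of those $z\in\mathcal H$ that vanish on all large elements and have zero mean on all small cubes. Its codimension in $\mathcal H$ is at most $C(\ell k)^d$. We claim that

(4.4) $\quad\|z\|_{2Q}\le2^{-k}\|z\|\qquad\forall z\in\mathcal H_0.$

Let $D_i$, $0\le i\le k$, be the closed cube concentric with $Q$ of side $2s_Q+2it$. It is a union of small cubes. For $i<k$, choose a smooth $\phi$ with $0\le\phi\le1$, equal to 1 on $D_i$, supported within distance $t/2$ of $D_i$, and satisfying $|\nabla\phi|\le C/t$, $|\nabla^2\phi|\le C/t^2$. Let $w$ be the nodal interpolant of $\phi^2z$. An element on which $\phi^2z\not\equiv0$ is not large, and hence lies in $D_{i+1}$. Therefore $w\in V_Q$ and $a(w,z)=0$.

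On such an element $z$ is affine, and the inverse inequality $h_E\|\nabla z\|_E\le C\|z\|_E$ gives
$$(\max_E\phi)\|\nabla z\|_E\le\|\phi\nabla z\|_E+Ct^{-1}\|z\|_E.$$
The interpolation estimate then yields
$$\|\nabla(\phi^2z-w)\|_E\le Ch_E|E|^{1/2}\max_E|\nabla^2(\phi^2z)|\le Ch_E\big(t^{-2}\|z\|_E+t^{-1}\|\phi\nabla z\|_E\big).$$
Expand the left side of $a(\phi^2z,z)=a(\phi^2z-w,z)$, and use the inverse inequality again on the right. This gives
$$\|\phi\nabla z\|^2\le Ct^{-2}\|z\|_{D_{i+1}}^2+Ct^{-1}\|z\|_{D_{i+1}}\|\phi\nabla z\|,$$
so that $\|\nabla z\|_{D_i}\le Ct^{-1}\|z\|_{D_{i+1}}$. By Poincaré's inequality on the small cubes, $\|z\|_{D_i}\le(C/\ell)\|z\|_{D_{i+1}}$, with $C$ independent of $\ell$. Taking $\ell\ge2C$ and iterating proves (4.4).

Let $\mathcal H_1$ be the $L^2$-orthogonal complement of $\mathcal H_0$ in $\mathcal H$. Let $X_{Q,k}$ be spanned by $1_{[Q]}\mathcal H_1$ and by the affine functions on each element of $\langle Q\rangle$ that is not in $[Q]$. These elements are large, so the dimension is at most $Ck^d$.

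Let $F\perp X_{Q,k}$, $F':=1_{[Q]}F$ and $v:=B_QF$. Then $v=S_{Q'}F'-S_QF'$, and $a(v,w)=0$ for all $w\in V_Q$. By the Lax-Milgram theorem we can write $v=w+z$, with $w\in V_Q$, $z\in\mathcal H$ and $\|\nabla z\|\le C\|\nabla v\|$. Let $z_0$ be the $L^2$-projection of $z$ onto $\mathcal H_0$. Since $a(S_QF',z)=0$ and $F'\perp\mathcal H_1$,
$$a(v,v)=a(v,z)=(F',z)=(F',z_0)\le2^{-k}\|F'\|\,\|z\|\le C2^{-k}s_Q\|F'\|\,\|\nabla v\|.$$
Coercivity gives (4.3). ∎

We now assign a precision to each term $B_Q$. A cube $Q$ of level $j\ge1$ is *attached* to its smallest ancestor $A(Q)$ that contains $\hat Q\cap Q^0$. If $A(Q)$ has level $j-i$, then $1\le i\le j$, and we say that $Q$ has *type* $(j,i)$. Set

(4.5) $\quad k(Q):=\max(0,\,3K-j-2i).$

We call $Q$ *active* if $k(Q)\ge1$ and $\mu_Q>0$. Cubes of level $3K$ are called *cells*, and they are never active. Define an elementwise constant weight $\omega$ by

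(4.6) $\quad\omega|_E:=\sum_{Q:\ x_E\in\hat Q}2^{-k(Q)}s_Q,$

where the sum runs over the levels $1,\dots,3K$. The choice (4.5) makes both sums in the following lemma geometric.

**Lemma 4.3** (i) We have $\omega\le C$. On each element, the mean of $\omega$ over all shifts is at most $C\eta$.

(ii) For each cell $Z$, the sum of $k(Q)^{d+1}$ over the active $Q$ with $Z\subset A(Q)$ is at most $C2^{K(d-1)}$.

**Proof.** If $Q$ has type $(j,i)$, then $\hat Q$ meets the boundary of a child of $A(Q)$, by the minimality of $A(Q)$. This child has side $s'=2^{i-1}s_Q\le1/2$. The integers $t:=j+2i-3K$ and $t':=j-i\ge0$ determine the type, and

(4.7) $\quad j+i=2K+\dfrac{2t+t'}3,\qquad i=K+\dfrac{t-t'}3,\qquad k(Q)=\max(0,-t).$

(i) Bounded overlap gives $\omega\le C\sum_j2^{-j}$. If $x_E\in\hat Q$ for some $Q$ of type $(j,i)$, then a coordinate of $x_E$ lies within $6s_Q$ of $s'\mathbb Z-\sigma$. For $j\le3K$, this happens for at most a fraction $13d\,s_Q/s'\le C2^{-i}$ of the shifts. The mean of $\omega$ is therefore at most
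$$C\sum_{j,i}2^{-j-i-k}\le C4^{-K}\sum_{t\in\mathbb Z}\sum_{t'\ge0}2^{-(|t|+t')/3}\le C\eta.$$

(ii) The cell $Z$ and the type $(j,i)$ determine $A(Q)$. At most $C2^{i(d-1)}$ cubes $\hat Q$ of level $j$ meet the boundaries of its children. For active cubes we have $t=-k$, so the sum is at most
$$C2^{K(d-1)}\sum_{k\ge1}\sum_{t'\ge0}k^{d+1}2^{-(k+t')(d-1)/3}\le C2^{K(d-1)}.\qquad∎$$

**Lemma 4.4** Let $e=\sum_Qe_Q$, where $e_Q\in V^n$ vanishes outside $\hat Q$ and $\|\nabla e_Q\|\le C2^{-k(Q)}s_Q\mu_Q$. Then

(4.8) $\quad\|\nabla e\|^2\le C\eta,\qquad\|e\|\le\|e\|_{L^\rho}\le C\eta.$

Moreover, for $r\in R$ and $v\in V$ with $\|\nabla v\|\le C$,

(4.9) $\quad|J(v\pm e,r)-J(v,r)|\le C\eta+C\int_\Omega\omega\,(1+|\nabla v|^2)\,dx.$

**Proof.** On level $j$ we have $k(Q)\ge3(K-j)$ and $k(Q)\ge0$. Hence
$$2^{-k(Q)}s_Q\le2^{-K-|j-K|},\qquad2^{-k(Q)}s_Q^2\le2^{-2K-|j-K|}.$$
Let $e_j$ be the sum over level $j$. Bounded overlap and $\sum\mu_Q^2\le1$ give $\|\nabla e_j\|\le C2^{-K-|j-K|}$. Sobolev's inequality on $\hat Q$ and $\mu_Q\le Cs_Q^{d/2}$ give
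$$\|e_Q\|_{L^\rho}\le Cs_Q^{1+d/\rho-d/2}\|\nabla e_Q\|\le C2^{-k(Q)}s_Q^{2+d/\rho}.$$
Since level $j$ has $s_Q^{-d}$ cubes, we get $\|e_j\|_{L^\rho}\le C2^{-2K-|j-K|}$. Summation over $j$ proves (4.8).

Let $O_Q$ be the union of the elements with $x_E\in\hat Q$. It contains $\langle Q\rangle$ and the support of $e_Q$. By the Cauchy-Schwarz inequality,
$$\int_\Omega(1+|\nabla v|)|\nabla e_Q|\,dx\le C2^{-k(Q)}s_Q\int_{O_Q}(1+|\nabla v|^2)\,dx.$$
Summing over the levels up to $3K$ gives the integral in (4.9). The remaining levels contribute at most $C8^{-K}$. Now apply (3.1) and (4.8). ∎

We next describe approximate states by finitely many symbols. For active $Q$, choose an orthonormal basis $(\chi_{Q,i})$ of $X_{Q,k(Q)}$, with $D_Q$ members, and define
$$\pi_QF:=\mu_Q^{-1}\big((F,\chi_{Q,i})\big)_i\in\mathbb R^{D_Q},\qquad\Psi_Q\xi_Q:=\mu_QB_Q\Big(\sum_i\xi_{Q,i}\chi_{Q,i}\Big).$$
Bessel's inequality and Lemmas 4.1-2 give

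(4.10) $\quad|\pi_QF|\le\mu_Q^{-1}\|F\|_{\langle Q\rangle},\qquad\|\nabla\Psi_Q\xi_Q\|\le Cs_Q\mu_Q|\xi_Q|,$

(4.11) $\quad\|\nabla(B_QF-\Psi_Q\pi_QF)\|\le C2^{-k(Q)}s_Q\|F\|_{\langle Q\rangle}.$

For a family $\xi=(\xi_Q)$ indexed by the active cubes, set $v_\xi:=\sum\Psi_Q\xi_Q$. Bounded overlap on each level and the Cauchy-Schwarz inequality over the levels yield

(4.12) $\quad\|\nabla v_\xi\|^2\le C\sum_Qs_Q\mu_Q^2|\xi_Q|^2.$

Lemma 4.1, (4.10) and (4.11) also show the following.

(4.13) $\quad$ If $|F|\le c$ and $|\xi_Q-\pi_QF|\le C2^{-k(Q)}$ for all active $Q$, then Lemma 4.4 applies to $e=SF-v_\xi$.

We call $\xi$ a *code* if each $\xi_Q$ has norm at most $c+1$ and coordinates in $(2^{-k(Q)}/D_Q)\mathbb Z$. There are at most $2^{Ck(Q)^{d+1}}$ choices for $\xi_Q$, and every vector of norm at most $c$ lies within $2^{-k(Q)}$ of one of them. For every code, $\|\nabla v_\xi\|\le C$.

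For a cube $A$, let $\Omega_A$ be the union of the elements with $x_E\in A$. If $\Psi_Q\xi_Q\not\equiv0$ on $E$, then $x_E\in\hat Q\cap Q^0\subset A(Q)$. This gives a locality property.

(4.14) $\quad$ For a cell $Z$, the restriction of $v_\xi$ to $\Omega_Z$ depends only on the $\xi_Q$ with $Z\subset A(Q)$.

For a cell $Z$, a code $\xi$ and $r\in R^n$, define

(4.15) $\quad I_Z(\xi,r):=\Big(\Big(\int_{\Omega_Z}g_m(v_\xi,\nabla v_\xi,r)\,dx\Big)_{m=0}^q,\ \big(-\pi_Q(1_{\Omega_Z}f(v_\xi,r))\big)_{Q\text{ active}}\Big).$

The block with index $Q$ is zero unless $Z\subset Q$. So $I_Z$ has at most $D:=\lceil CK^{d+1}\rceil$ relevant components, and its norm is at most $CK$. Put $\delta:=8^{-K(d+1)}$, so that $\delta$ times the number of cells equals $8^{-K}$. A *target* for $Z$ is a vector $\zeta_Z$ of norm at most $CK+1$ whose relevant components lie in $(\delta/D)\mathbb Z$ and whose other components vanish.

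We test a target by applying the conditional gradient method to $|I_Z(\xi,r)-\zeta_Z|^2$, with a fixed initial control and a fixed rule for ties. The map $r\mapsto I_Z(\xi,r)$ is affine with compact range, and each direction is found by minimizing (4.1) on the elements of $\Omega_Z$. With step lengths $2/(t+2)$, the value after $t$ iterations exceeds the minimum by at most $4/(t+2)$ times the squared diameter of the range ([14], Theorem 1). We perform $\lceil CK^2\delta^{-2}\rceil$ iterations, which makes this excess at most $\delta^2$. The target is *accepted* if the resulting control $r_Z$ satisfies

(4.16) $\quad|I_Z(\xi,r_Z)-\zeta_Z|\le2\delta.$

In particular, every target within $\delta$ of $I_Z(\xi,R^n)$ is accepted.

A *plan* consists of a code $\xi$ and an accepted target for each cell. Its *control* equals $r_Z$ on each $\Omega_Z$. Write $\sum_Z\zeta_Z=(\gamma,(\bar\xi_Q))$. We call $\gamma\in\mathbb R^{q+1}$ the *value* of the plan, and define its *defect* by

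(4.17) $\quad\mathcal E:=\int_\Omega\omega\,(1+|\nabla v_\xi|^2)\,dx+\dfrac1\eta\sum_{Q\text{ active}}s_Q\mu_Q^2\max\big(0,\,|\xi_Q-\bar\xi_Q|-2^{1-k(Q)}\big)^2.$

**Lemma 4.5** (i) For a plan with control $r$, value $\gamma$ and defect $\mathcal E$, we have $|G^n(r)-\gamma|\le C(\eta+\mathcal E)$.

(ii) There is a constant $C_*$, with the same dependence as $C$, such that for every $r\in R^n$ some shift admits a plan with $\mathcal E\le C_*\eta$ and $|G^n(r)-\gamma|\le C_*\eta$.

**Proof.** (i) Put $v:=v_\xi$, $F:=-f(v,r)$ and $y:=y_r^n$. Summing (4.16) gives
$$|\gamma-J(v,r)|\le2\cdot8^{-K},\qquad|\bar\xi_Q-\pi_QF|\le2\cdot8^{-K}\le2^{1-k(Q)}.$$
Hence we can choose $\xi'_Q$, with norm equal to the maximum appearing in (4.17), such that $|\xi_Q+\xi'_Q-\pi_QF|\le2^{2-k(Q)}$. By (4.13) we have $SF=v+v_{\xi'}+e$, with $e$ as in Lemma 4.4. By (4.12),
$$\|\nabla v_{\xi'}\|\le C(\eta\mathcal E)^{1/2}\le C(\eta+\mathcal E).$$
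For $w:=y-SF$, the discrete state equation gives
$$a(w,w)+(f(y,r)-f(SF,r),w)=(f(v,r)-f(SF,r),w).$$
By monotonicity, $\|\nabla w\|\le C\|v-SF\|\le C(\eta+\mathcal E)$. Therefore $\|\nabla(y-v-e)\|\le C(\eta+\mathcal E)$. Now compare $J(y,r)$ with $J(v+e,r)$ by (3.1), and $J(v+e,r)$ with $J(v,r)$ by (4.9).

(ii) Put $y:=y^n_r$ and $F:=-f(y,r)$, so that $y=SF$. By Lemma 4.3(i), some shift satisfies
$$\int_\Omega\omega\,(1+|\nabla y|^2)\,dx\le C\eta.$$
Choose a code with $|\xi_Q-\pi_QF|\le2^{-k(Q)}$. By (4.13), Lemma 4.4 applies to $e:=y-v_\xi$. Using also $\omega\le C$, we obtain
$$|J(v_\xi,r)-G^n(r)|\le C\eta,\qquad\int_\Omega\omega\,(1+|\nabla v_\xi|^2)\,dx\le C\eta.$$
For each cell take a target within $\delta/2$ of $I_Z(\xi,r)$. These targets are accepted, and $|\gamma-J(v_\xi,r)|\le8^{-K}$. By (4.10) and (2.3),
$$|\xi_Q-\bar\xi_Q|\le2^{-k(Q)}+8^{-K}+c\,\mu_Q^{-1}\|e\|_{\langle Q\rangle}.$$
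The second term of (4.17) is thus at most $c^2\eta^{-1}\sum_j2^{-j}\|e\|^2\le C\eta$. ∎

**Theorem 4.1** Let Assumptions 2.1-2 hold, and let $0<\varepsilon\le1/2$. One can compute a list of at most $\varepsilon^{-C}$ pairs $(r,\gamma)\in R^n\times\mathbb R^{q+1}$ such that

(a) every pair satisfies $|G^n(r)-\gamma|\le\varepsilon$;

(b) for every $r'\in R^n$, some pair satisfies $|G^n(r')-\gamma|\le\varepsilon$.

The computation uses at most

(4.18) $\quad N^3\,2^{C\varepsilon^{-(d-1)/2}}$

operations and stores at most $N^2\varepsilon^{-C}$ numbers and points of $U$.

**Proof.** For each shift and each possible value $\gamma$, we find a plan of least defect with that value, if one exists. We list its control and value when the defect is at most $C_*\eta$. There are at most $2^{CK}$ shifts and values. By Lemma 4.5, (a) and (b) hold with $C\eta$ in place of $\varepsilon$. Choose the least $K$ with $C\eta\le\varepsilon$. Then $2^K\le C\varepsilon^{-1/2}$.

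The maps $\pi_Q,\Psi_Q$ are obtained by the linear algebra described in Lemma 4.2. For all active cubes together, this takes $N^32^{CK}$ operations and memory $N^22^{CK}$.

We minimize the defect by recursion on the tree. The *data* at a cube $A$ of level at most $3K$ consist of:

- the vectors $\xi_Q$ for all active $Q$ attached to proper ancestors of $A$;
- a vector $\zeta_A$ that prescribes, in the sum $\sum_{Z\subset A}\zeta_Z$, the first block and the blocks of all active $Q\supseteq A$.

The free variables are the $\xi_Q$ with $A(Q)\subseteq A$, and accepted targets for the cells in $A$ that have the prescribed sum. Let $W(A)$ be the minimum, over these variables, of (4.17) with the integral restricted to $\Omega_A$ and the sum restricted to $Q\subseteq A$. We put $W(A)=\infty$ if no choice is possible. By (4.14), $W(A)$ depends only on the data. At the root, the data reduce to $\gamma$, and $W$ is the least defect sought.

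At a cell, computing $W$ requires one test and one integral, hence at most $N2^{CK}$ operations. At any other cube $A$, enumerate the $\xi_Q$ attached to $A$, and the vectors $\zeta_{A'}$ for the children $A'$ whose sum agrees with $\zeta_A$ in the blocks that $\zeta_A$ prescribes. Each such choice fixes the data of all children, whose problems have no free variable in common. So $W(A)$ is the minimum of $\sum_{A'}W(A')$ over these choices, plus the term of $A$ itself in (4.17) if $A$ is active. That term is determined by the data.

Each $\zeta_{A'}$ has at most $D$ components, each with at most $2^{CK}$ possible values. Multiply the numbers of choices along the path from the root to a cell. By Lemma 4.3(ii), the product is at most
$$2^{C2^{K(d-1)}+CK^{d+3}}\le2^{C2^{K(d-1)}}.$$
There are at most $2^{CK}$ cubes, shifts and values, so (4.18) follows.

We run the recursion depth first. At each of the $3K+1$ levels we store only the current choice, the control being assembled and the best control found so far. Each control has at most $2^{CK}$ atoms per element. This gives the memory bound. ∎

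**Corollary 4.1** Suppose that $P$ has an admissible control, and let $\tau\ge\theta^n+\varepsilon$. Among the listed pairs with $|\gamma^+|\le\tau$, choose one with least $\gamma_0$. Its control satisfies

(4.19) $\quad G_0(r)\le c_R+2\tau,\qquad|G(r)^+|\le2\tau.$

In particular, under the conditions of Lemma 3.2(ii), on quasi-uniform meshes with $h^n$ of order $\varepsilon$, a control that is admissible and globally optimal for $P$ within $\varepsilon$ is found with $2^{O(\varepsilon^{-(d-1)/2})}$ operations.

**Proof.** Let $r^*$ be optimal. By (3.2) and (b), some listed $\gamma$ lies within $\tau$ of $G(r^*)$. So the choice is possible and gives $\gamma_0\le c_R+\tau$. By (3.2) and (a), $|G(r)-\gamma|\le\tau$. For the last statement, apply this with $\varepsilon/4$ in place of $\varepsilon$, on a mesh with $\theta^n\le\varepsilon/4$ and $N=O(\varepsilon^{-d})$. ∎

## 5 Penalized conditional descent methods with global search

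Choose positive sequences $M^l\to\infty$, $\beta^l\to0$ and $\varepsilon^l\to0$, with $\varepsilon^l\le1/2$, and numbers $b',c'\in(0,1)$. Define

(5.1) $\quad G^{nl}(r):=G_0^n(r)+\tfrac12M^l|G^n(r)^+|^2.$

Apart from Step 2, the following is the algorithm of [7], with a common penalty parameter for all constraints.

**Algorithm**

*Step 1.* Put $l:=1$. Select a mesh index $n$ and a control $r\in R^n$.

*Step 2.* (Global search) Compute the list of Theorem 4.1 with $\varepsilon=\varepsilon^l$. Replace $r$ by a minimizer of $G^{nl}$ among $r$ and the listed controls.

*Step 3.* Let $\bar r\in R^n$ minimize $DG^{nl}(r,\bar r-r)$, and let $\Delta\le0$ be the minimum.

*Step 4.* If $\Delta\ge-\beta^l$, record $r^l:=r$, put $l:=l+1$ and $[n:=n+1]$, and return to Step 2.

*Step 5.* Take the largest $\alpha\in\{1,c',c'^2,\dots\}$ such that $G^{nl}(r+\alpha(\bar r-r))\le G^{nl}(r)+\alpha b'\Delta$. Replace $r$ by $r+\alpha(\bar r-r)$ and return to Step 3.

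As in [7], there are two versions.

*Version A.* The bracketed instruction is omitted. The method then treats Problem $P^n$, which is to minimize $G_0^n$ on $R^n$ subject to $G^n(r)^+=0$. The feasibility perturbations of [7] may be absorbed as constants in the $g_m$.

*Version B.* The bracketed instruction is executed, and the meshes are nested.

Below, $n$ is the mesh index at which $r^l$ is recorded. Define

(5.2) $\quad\lambda^l:=\big(1,\ M^lG^n(r^l)^+\big)\in\mathbb R^{q+1},\qquad\tau^l:=\theta^n+2\varepsilon^l.$

**Theorem 5.1** Let Assumptions 2.1-2 hold. For (i)-(iii), consider Version B and suppose that $P$ has an admissible control.

(i) The Algorithm produces an infinite sequence $(r^l)$, and

(5.3) $\quad|G(r^l)^+|\le2\tau^l+C(M^l)^{-1/2},\qquad G_0(r^l)\le c_R+2\tau^l+\tfrac12M^l(\tau^l)^2.$

(ii) Accumulation points exist, and each one is admissible and extremal for $P$, whether or not $(\lambda^l)$ is bounded.

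(iii) If $M^l(\tau^l)^2\to0$, then $G_0(r^l)\to c_R$ and every accumulation point is globally optimal for $P$. If, in addition, no optimal control is abnormal, then $(\lambda^l)$ is bounded.

(iv) In Version A, if $P^n$ has an admissible control, the same statements hold for $P^n$, with $G$, $R$, $c_R$ replaced by their discrete counterparts and $\theta^n$ by zero.

**Proof.** (i) Fix $l$. By Proposition 3.1, the derivative of $\alpha\mapsto G^{nl}(r+\alpha(\bar r-r))$ is uniformly continuous in $(\alpha,r,\bar r)$. Hence there is $\bar\alpha\in(0,1]$ such that this derivative is at most $b'\Delta$ on $[0,\bar\alpha]$ whenever $\Delta<-\beta^l$. Each execution of Step 5 then lowers $G^{nl}$ by at least $c'\bar\alpha b'\beta^l$. Since $G^{nl}$ is bounded below, $r^l$ is recorded after finitely many steps.

Let $r^*$ be optimal for $P$. By (3.2) and Theorem 4.1, some listed control $r$ satisfies $|G^n(r)-G(r^*)|\le\tau^l$. Step 5 does not increase $G^{nl}$, so

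(5.4) $\quad G^n_0(r^l)+\tfrac12M^l|G^n(r^l)^+|^2\le G_0^n(r)+\tfrac12M^l(\tau^l)^2.$

Since $|G^n_0|\le C$, this gives $|G^n(r^l)^+|\le\tau^l+C(M^l)^{-1/2}$. It also gives $G_0^n(r^l)\le c_R+\tau^l+M^l(\tau^l)^2/2$. Passing from $G^n$ to $G$ adds at most $\theta^n\le\tau^l$, which proves (5.3).

(ii) The set $R$ is compact, so accumulation points exist. Let $r^l\to r$ along a subsequence. By Lemma 3.2(i), $\tau^l\to0$, and (5.3) shows that $r$ is admissible.

Extremality is obtained by passing to the limit as in [7]. By Steps 3 and 4,
$$\sum_m\lambda_m^lDG_m^n(r^l,r'-r^l)\ge-\beta^l\qquad\forall r'\in R^n.$$
Divide by $\sum_m|\lambda^l_m|\ge1$, and take a further subsequence along which the normalized multipliers converge to some $\lambda$. Given $\bar r\in R$, use as $r'$ discrete controls converging to $\bar r$. Proposition 3.1 gives (2.5). The sign conditions pass to the limit. If $m>p$ and $G_m(r)<0$, then $\lambda_m^l=0$ for large $l$, so (2.6) holds.

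(iii) By (5.3), every accumulation point $r$ satisfies $G_0(r)\le c_R$. Being admissible, it is optimal. Compactness then gives $G_0(r^l)\to c_R$. If $(\lambda^l)$ were unbounded, the argument in (ii) would produce an optimal control with a multiplier $\lambda_0=0$.

(iv) Take $r^*$ optimal for $P^n$, apply Theorem 4.1(b) to it directly, and repeat the argument with $n$ fixed. ∎

Under the conditions of Lemma 3.2(ii), the choice $M^l=(h^n+\varepsilon^l)^{-1}$ satisfies the restriction in (iii). The bound (4.18) concerns the computation of the lists. We do not bound the number of descent steps, which Corollary 4.1 does not need.

## 6 Examples and a lower bound

In this section $\Omega=(0,1)^d$, $U=\{-1,1\}$, and $\Delta$ denotes the Laplacian. The rescaling of Section 2 changes only constants.

**Example 1.** Take $-\Delta y=u$, $G_0=0$, and the constraint $G_1=\int_\Omega(y^2-y_1^2)\,dx=0$, where $y_1$ is the state for $u\equiv1$. The problem is feasible. At $r=(\delta_{-1}+\delta_1)/2$ the discrete state is zero, and so are all directional derivatives, on every mesh. Started there, the method of [7] stays at this inadmissible control. Thus Theorem 5.1(ii) fails without Step 2.

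**Example 2.** The pointwise constraint $|\nabla y|\le1$ can be written as $\int_\Omega\max(0,|\nabla y|-1)^2dx\le0$. The integrand satisfies (2.4). Every admissible control minimizes this functional and is therefore abnormal, so the criterion for bounded multipliers in [7] does not apply. For any cost satisfying Assumptions 2.2, Theorem 5.1(iii) still gives optimal accumulation points.

**Example 3.** We now construct problems for which approximate admissibility is hard. Consider Boolean formulas with $\nu$ clauses of at most three literals, in which each variable occurs at most $b$ times, $b\ge3$. The *gap problem* is to distinguish satisfiable formulas from those for which every assignment violates at least $\vartheta\nu$ clauses.

Gap-ETH ([10], [18]; see [15] for this form) asserts that, for some $b$ and some $\vartheta,c_0>0$, no algorithm solves the gap problem in time $O(2^{c_0\nu})$. The weaker Exponential Time Hypothesis (ETH) excludes time $2^{o(\nu/\log^C\nu)}$, for some $b,\vartheta,C$, by [9] (see [17], Theorem 18). Both hypotheses are unproved. From now on, algorithms are deterministic, time means bit operations, and constants may depend on $d,b,\vartheta$.

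Let $b_1:=3b(2d-3)$ and $\Lambda:=2^{b_1+1}$. Let $\chi$ be the $C^1$ function that equals 0 on $(-\infty,1/4]$, equals 1 on $[3/4,\infty)$, and is cubic in between. Then $\chi(t)+\chi(1-t)=1$, and $\chi'>0$ on $(1/4,3/4)$. Given numbers $Y_{\mathbf a}\in[0,\Lambda^{2^d}]$ for $\mathbf a\in\mathbb Z^d$, the function

(6.1) $\quad Y(X):=\sum_{\mathbf a}Y_{\mathbf a}\prod_{i=1}^d\big(1-\chi(|X_i-\mathbf a_i|)\big)$

belongs to $W^{2,\infty}$ and satisfies $|\Delta Y|\le c_1$, for a fixed integer $c_1$.

Let $B:=(-1/4,5/4)\times(-1/4,1/4)^{d-1}$, and let $\mathbf e_i$ be the unit vectors. For a set $\mathcal S$ of integers of modulus at most $\Lambda^{2^d}$, define

(6.2) $\quad\psi_{\mathcal S}(X,z):=(1+|z|^2)^{1/2-\#\mathcal S}\prod_{s\in\mathcal S}|z-s\chi'(X_1)\mathbf e_1|^2,\qquad X\in B,\ z\in\mathbb R^d.$

This function is nonnegative, smooth in $z$, and Lipschitz in $(X,z)$ with constant $C$. It satisfies $|z|/2-C\le\psi_{\mathcal S}\le C(1+|z|)$.

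**Lemma 6.1** There is $c_2>0$ with the following property. If $Y\in H^1(B)$, $|\Delta Y|\le c_1$ and $\int_B\psi_{\mathcal S}(X,\nabla Y)\,dX<c_2$, then $|Y(\mathbf e_1)-Y(0)-s|<1/4$ for some $s\in\mathcal S$.

**Proof.** There are finitely many sets $\mathcal S$, so fix one. Suppose that a sequence of functions, normalized to have mean zero, violates the conclusion while the integrals tend to zero. The sequence is bounded in $W^{1,1}(B)$. Each term is the sum of the Newtonian potential of a function bounded by $c_1$ and a harmonic function, and these harmonic functions are bounded in $L^1(B)$. Hence a subsequence converges in $C^1$ on compact subsets of $B$, to some $Y$ with $\psi_{\mathcal S}(X,\nabla Y)\equiv0$.

Thus $\partial_1Y(t\mathbf e_1)\in\chi'(t)\mathcal S$ for $0\le t\le1$. On $(1/4,3/4)$, the quotient $\partial_1Y(t\mathbf e_1)/\chi'(t)$ is continuous with values in $\mathcal S$, so it equals a constant $s$. Integration gives $Y(\mathbf e_1)-Y(0)=s$, a contradiction. ∎

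**Theorem 6.1** Fix $d\ge2$. From a formula as above one can construct, in polynomial time, a number $\varepsilon>0$ with $\varepsilon^{-(d-1)/2}\le C\nu$ and a Problem $P$ of the form

(6.3) $\quad-\Delta y=c_1u,\qquad G_0=0,\qquad G_1=\int_\Omega g_1(x,\nabla y)\,dx\le0,$

which satisfies Assumptions 2.1-2 with constants independent of the formula, and has the following properties.

(i) If the formula is satisfiable, then $P$ has an admissible control.

(ii) If every assignment violates at least $\vartheta\nu$ clauses, then $G_1(r)\ge4\varepsilon$ for all $r\in R$.

(iii) Consider any method that, for each feasible problem of this family, returns a control with $G_1(r)\le\varepsilon$, listed by rational weights on a uniform triangulation. Under Gap-ETH there is $c_3>0$ such that it cannot run in time $O(2^{c_3\varepsilon^{-(d-1)/2}})$. Under ETH, it cannot run in time $2^{O(\varepsilon^{-\alpha})}$ for any $\alpha<(d-1)/2$.

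**Proof.** Let $L\ge2$ be the least integer with $L^{d-1}\ge3\nu$. We call the points of $\{1,\dots,L\}^d$ *sites*. Place the variables at distinct sites of the bottom layer $\{1,\dots,L\}^{d-1}\times\{1\}$, and do the same for the clauses.

We first join each variable to each of its clauses by a grid path, so that at most $b_1$ paths meet any site. This is a standard routing argument (compare [5]). By König's edge coloring theorem, the incidences form $b$ matchings, and each extends to a permutation of the bottom layer.

Every such permutation is a product of $2d-3$ permutations that each change only one coordinate, in a fixed order of directions. This is trivial for $d=2$. For $d>2$, consider the lines of the layer parallel to the first axis. For each point, join the line containing it to the line containing its image. The resulting bipartite multigraph is $L$-regular, so its edges can be properly colored with $1,\dots,L$. Change the first coordinate of each point to its color, permute the other coordinates within each slice by induction, and change the first coordinate to its final value.

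To realize a permutation that changes only coordinate $i$, move each point $\mathbf a$ up to height $\mathbf a_i$, then along direction $i$, then down. Each site is used by at most three of these paths. This gives the bound $b_1$.

A *label* of a site is a number in $\{0,\dots,\Lambda-1\}$. It records one bit for each path through the site and one bit for the variable placed there, if any. A label is *valid* if the paths of that variable carry its bit, and if the clause placed there, if any, is satisfied by the bits of its paths. Labels at adjacent sites are *compatible* if both are valid and they agree on all common paths.

Set $t(\mathbf a):=\Lambda^{\sum_i2^{i-1}(\mathbf a_i\bmod2)}$. The corners of a unit square of the grid receive distinct powers of $\Lambda$. Therefore, for sums over these corners,

(6.4) $\quad\sum t(\mathbf a)n_{\mathbf a}=0$ with integers $|n_{\mathbf a}|<\Lambda$ implies that all $n_{\mathbf a}=0$.

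For a grid edge $e$ from $\mathbf a$ to $\mathbf a'=\mathbf a+\mathbf e_i$, put
$$\mathcal S_e:=\{t(\mathbf a')w'-t(\mathbf a)w:\ w,w'\text{ are compatible labels at }\mathbf a,\mathbf a'\}.$$
By (6.4), each member of $\mathcal S_e$ determines its pair of labels. Let $B_e$ and $\psi_e$ be obtained from $B$ and $\psi_{\mathcal S_e}$ by the translation and exchange of axes that take $0,\mathbf e_1$ to $\mathbf a,\mathbf a'$. With $h:=1/(L+1)$, define

(6.5) $\quad g_1(x,y'):=h\sum_e1_{B_e}(x/h)\,\psi_e(x/h,\,y'/h).$

The boxes have bounded overlap, so $|g_1|\le C(1+|y'|)$ and $|g_{1y'}|\le C$. For any $r\in R$, the function $Y(X):=h^{-2}y_r(hX)$ satisfies $|\Delta Y|\le c_1$, and

(6.6) $\quad G_1(r)=h^{d+1}\sum_e\int_{B_e}\psi_e(X,\nabla Y)\,dX.$

(i) A satisfying assignment gives labels $w_{\mathbf a}$ that are compatible along every edge. In (6.1), take $Y_{\mathbf a}=t(\mathbf a)w_{\mathbf a}$ at the sites and zero elsewhere. Then $y(x):=h^2Y(x/h)$ belongs to $V$ and $|\Delta y|\le c_1$. So $y$ is the state of the relaxed control with mean $-\Delta y/c_1$. On $B_e$ we have $\nabla Y=(Y_{\mathbf a'}-Y_{\mathbf a})\chi'(X_i-\mathbf a_i)\mathbf e_i$, and hence $G_1=0$.

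(ii) Given $r$, call an edge *good* if its integral in (6.6) is less than $c_2$, and *bad* otherwise. For a good edge, Lemma 6.1 gives $s_e\in\mathcal S_e$ with $|Y(\mathbf a')-Y(\mathbf a)-s_e|<1/4$, and thus compatible labels at its ends. Around a unit square with four good edges, the signed sum of the $s_e$ is an integer of modulus less than 1, hence zero. By (6.4), the two edges at each corner give that corner the same label.

Call a site *clean* if all unit squares of the grid containing it have only good edges. All edges at a clean site give it the same label. Indeed, perpendicular edges lie in a common square, and two collinear edges are both perpendicular to a third. So the clean sites carry valid labels, which are compatible at adjacent clean sites.

Read the variables from these labels, choosing arbitrary values at other sites. A clause whose paths meet only clean sites is satisfied. Hence at least $\vartheta\nu/b_1$ sites are not clean, and at least $\nu/C$ edges are bad. By (6.6),
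$$G_1(r)\ge c_2h^{d+1}\nu/C\ge h^2/C.$$
Take for $\varepsilon$ a sufficiently small fixed rational multiple of $h^2$. Then $G_1(r)\ge4\varepsilon$, and $\varepsilon^{-(d-1)/2}\le C(L+1)^{d-1}\le C\nu$.

(iii) Run the method on the constructed problem for its allotted time. If it returns a control, evaluate $G_1$ within $\varepsilon$ by finite elements and quadrature on a refined grid. By the error estimate in the proof of Lemma 3.2(ii), this takes time polynomial in the output length and $1/\varepsilon$. In case (i), a control is returned and the computed value is at most $2\varepsilon$. In case (ii), any computed value is at least $3\varepsilon$. This solves the gap problem. The two running times in the statement would give total times $O(2^{Cc_3\nu})$ and $2^{O(\nu^{\alpha'})}$ with $\alpha'<1$. The first contradicts Gap-ETH for small $c_3$, and the second contradicts ETH. ∎

For this family, the upper bound also holds in bit operations. Lemma 3.2(ii) applies on uniform meshes that refine the grid of spacing $h/4$. The spaces $X_{Q,k}$ and the operators $B_Q$ come from exact rational linear algebra. The normalizations and element integrals can be computed to accuracy $\varepsilon^C$ in polynomial time, and $U$ has only two points. An error of $\delta/4$ in the maps $I_Z$, and of $\eta$ in the defect, changes only the constants in Lemma 4.5. Corollary 4.1 and Theorem 6.1 therefore show that, under Gap-ETH, the worst-case time needed to find a control admissible within $\varepsilon$ for these problems is $2^{\Theta(\varepsilon^{-(d-1)/2})}$.

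The integrands (6.5) have uniformly bounded first derivatives in $y'$, as Assumptions 2.2 allow, but their second derivatives are not uniformly bounded. We do not claim that the exponent is optimal for smoother subclasses.
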